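# Monotone size–depth trade-offs for $k$-core on graphs of small pathwidth

Claude

*Autonomous unpublished manuscript*

**Abstract.** Couto and Fernandes compute the $k$-core of an $n$-vertex graph, given a path decomposition of width $t$, in $O(t\lg n)$ parallel time on $4^t n^{O(1)}$ processors. This places the problem in NC when $t=O(\lg n)$. We prove unconditionally that *monotone* circuits can improve neither the base $4$ nor the logarithmic range of $t$. For every fixed $k\ge3$ and $\varepsilon>0$ there is a constant $c$ such that, whenever $c\lg n\le t\le n^{1/c}$, monotone circuits of depth $n^{1/c}$ for $k$-core on pathwidth $t$ need size $4^{(1-\varepsilon)t}$, and those of depth $n/t^c$ still need size $2^{(1-\varepsilon)t}$. This gives a sharp threshold for monotone circuits of polynomial size and unbounded fan-in: depth $O(\lg n)$ suffices for pathwidth $O(\lg n)$, while depth $n/\lg^{O(1)}n$ is necessary for any pathwidth bound in $\omega(\lg n)$. The proof also shows that monotone SC is not contained in monotone NC.

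**Keywords:** core decomposition · pathwidth · parallel complexity · monotone circuits · size–depth trade-offs

## 1 Introduction

If vertices of degree less than $k$ are deleted from a graph for as long as there are any, what remains is the **$k$-core**. This *peeling* process may take a linear number of rounds. For $k\ge3$ the problem is P-complete [1], and even for degeneracy, the largest $k$ with a nonempty $k$-core, no algorithm with $O(n^{1-\varepsilon})$ parallel time and polynomially many processors is known [2].

Couto and Fernandes [3] showed that small width removes this obstacle. Given a path decomposition of width $t$, their PRAM algorithm takes $O(t\lg n)$ time on $O((n+t^2)\,n\,2^{2t})$ processors. The factor $2^{2t}$ comes from tabulating, for each segment of the decomposition, all pairs of states of its two boundaries. It keeps the algorithm in NC only for $t=O(\lg n)$. The lower bound in [3] is L-hardness, which says nothing about this factor. Could a smaller table do? Could some other algorithm handle pathwidth $\lg^2 n$, or even $\lg n\lg\lg n$?

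Ruling out every NC algorithm would separate P from NC, so we work with monotone circuits. The model fits the problem, since adding edges can only enlarge the $k$-core. It also contains peeling and a version of the dynamic program of [3]. In this model, the answer to both questions is no.

### 1.1 Contributions

Table 1 lists our results. The main one, Theorem 13, has two parts, both for fixed $k\ge3$ and $c\lg n\le t\le n^{1/c}$. First, every monotone circuit of depth at most $n^{1/c}$ needs $4^{(1-\varepsilon)t}$ gates, which is nearly the size of the table in [3]. Second, with fewer than $2^{(1-\varepsilon)t}$ gates, a monotone circuit cannot beat the depth of peeling by more than a factor $t^{O(1)}$.

The bounds hold although the circuit is built for one path decomposition known in advance. They also hold for deciding whether the $k$-core is nonempty. For $k=3$, the hard graphs have maximum degree $4$.

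| Problem | Upper bound | Lower bound |
|---|---|---|
| $k$-core, pathwidth $t$ | size $8^tn^{O(1)}$ at depth $O(\lg n)$ (Prop. 1) | size $4^{(1-\varepsilon)t}$ at depth $n^{1/c}$, and $2^{(1-\varepsilon)t}$ at depth $n/t^c$ (Thm. 13) |
| $k$-core, pathwidth $O(\lg n)$, polynomial size | depth $O(\lg n)$ (Cor. 14) | |
| $k$-core, pathwidth $\omega(\lg n)$, polynomial size | depth $O(n)$ (peeling) | depth $n/\lg^{O(1)}n$ (Cor. 14) |
| Monotone programs with $t$ registers and length $n$ | size $4^tn^{O(1)}$ at depth $O(\lg n)$ (Cor. 15) | size $4^{(1-\varepsilon)t}$ at depth $n^{1/c}$ (Cor. 15) |

**Table 1.** Bounds for monotone circuits of unbounded fan-in. Here $k\ge3$ is fixed, $c$ depends on $k$ and $\varepsilon$, and the size lower bounds assume $c\lg n\le t\le n^{1/c}$.

These are not lower bounds for the PRAM. The algorithm of [3] reads its table at computed addresses, and our monotone version pays an extra factor $2^t$ for this. So the best monotone base for $k$-core is only shown to lie between $4$ and $8$. For monotone programs it is exactly $4$.

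### 1.2 Related work

*Monotone depth.* Raz and McKenzie [11] separated monotone P from monotone NC through the communication game of Karchmer and Wigderson [9]. De Rezende et al. [13] obtained nearly linear depth bounds from pebbling formulas composed with the equality gadget. Our hard function is a succinct variant of the generation function of [11]. Its communication game is again pebbling composed with equality, which on a path is essentially the Fork game of Grigni and Sipser [7]. However, a bound on depth alone cannot give our results. Small separators allow small depth when size is unrestricted [4], and Proposition 1 gives depth $O((t+\lg n)\lg n)$ even with fan-in two.

*Size–depth trade-offs.* Göös et al. [6] and de Rezende et al. [12] proved trade-offs in which small monotone circuits need depth superlinear in the number of variables. These do not address width. They rely on dag-like lifting with the index gadget [5,10]. With a gadget of size $m$, the natural circuit for a lifted pebbling formula stores $m$ bits per pebble, while the exponent of the lower bound gains only about $\lg m$. As $m$ grows with the instance in those theorems, they do not directly give an exponent linear in the width. Equality needs only about $\lg m$ bits per pebble, and our main technical step is a direct size–depth argument for it.

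*Techniques.* We borrow from [5] the idea of discarding a few bad inputs for each gate. The density increment in Lemma 6 is the standard one behind spread families and sunflowers; see [10]. The two thresholds in that lemma resemble one and two police cordons in the Cop–Robber games on cylinders of [8,12].

*Organization.* Section 2 fixes the model. Section 3 relates $k$-core on small pathwidth to monotone computation, in both directions. Section 4 constructs the hard function, Section 5 proves the lower bounds, and Section 6 lists open questions.

## 2 Preliminaries

We write $[a,b]=\{a,\dots,b\}$ and $[b]=[1,b]$, and $\lg$ is the binary logarithm.

*Pathwidth.* A **path decomposition** of a graph is a sequence of vertex sets, called bags, such that each edge lies within some bag and each vertex occupies a nonempty run of consecutive bags. Its width is the largest bag size minus one. The **pathwidth** is the least possible width. Treewidth is at most pathwidth, so our lower bounds apply to it too.

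*Monotone circuits.* A **monotone circuit** has input gates, labeled by variables or constants, and AND and OR gates of unbounded positive fan-in. The gates feeding a gate are its children. The **size** $|C|$ of a circuit is its number of gates, including inputs. The **depth** of a gate is the length of a longest path to it from an input, and the depth of $C$ is that of its output gate. No uniformity is assumed.

*The $k$-core functions.* Fix a graph $H$, a vertex $u$ and an integer $k\ge1$. A word in $\{0,1\}^{E(H)}$ says which edges are present, and so describes a spanning subgraph $G$ of $H$. The function $\mathrm{Core}_{H,u,k}$ is $1$ when $u$ lies in the $k$-core of $G$. The function $\mathrm{NE}_{H,k}$ is $1$ when that core is nonempty. Every path decomposition of $H$ is also one of $G$. For fixed $k$, one round of peeling takes polynomial size and constant depth. Hence both functions have monotone circuits of polynomial size and depth $O(n)$, where $n=|V(H)|$.

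*Monotone programs.* A **program** is a sequence of instructions on Boolean registers, each of one of the forms
$$\rho\gets z,\qquad \rho\gets0,\qquad \rho\gets1,\qquad \rho\gets\rho\wedge\rho',\qquad \rho\gets\rho\vee\rho',$$
where $z$ is a variable and $\rho\ne\rho'$ are registers. Each variable occurs once, and each register is written before it is read. The result is the final content of a designated register.

A program with $R$ registers and $P$ instructions is a layered monotone circuit of width $O(R)$ and size $O(RP)$. **Monotone SC** is the class of function families with monotone circuits of polynomial size and polylogarithmic width. **Monotone NC** is defined in the same way with depth in place of width.

## 3 Pathwidth and monotone computation

We begin with a monotone version of the recursion in [3, Section 4]. The main change is that it tries every state of the middle boundary.

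**Proposition 1.** *If $H$ has $n$ vertices and pathwidth at most $t$, then $\mathrm{Core}_{H,u,k}$ and $\mathrm{NE}_{H,k}$ have monotone circuits of size $8^tn^{O(1)}$ and depth $O(\lg n)$.*

*Proof.* We may assume that $k\le n$ and that $H$ has an edge. Order the edges $e_1,\dots,e_p$ by the first bag containing them. For $h\in[0,p]$, let $V_h$ be the set of vertices incident both with an edge of index at most $h$ and with an edge of larger index. Then $|V_h|\le t+1$ and $V_0=V_p=\varnothing$.

For $\ell<r$, $A\subseteq V_\ell$ and $B\subseteq V_r$, let $E(\ell,A,r,B)$ be the largest set of present edges among $e_{\ell+1},\dots,e_r$ such that

1. no edge touches $V_\ell\setminus A$ or $V_r\setminus B$, and
2. every vertex outside $V_\ell\cup V_r$ has degree $0$ or at least $k$.

It exists because both conditions are preserved by unions. We compute the predicates "$v$ has degree at least $d$ in $E(\ell,A,r,B)$" for all vertices $v$ and all $d\in[0,k]$. These suffice, as $E(0,\varnothing,p,\varnothing)$ is the edge set of the $k$-core. If $r=\ell+1$, each predicate is a variable or a constant.

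Otherwise let $h=\lfloor(\ell+r)/2\rfloor$. For $U\subseteq V_h$, put $E_U=E(\ell,A,h,U)\cup E(h,U,r,B)$. Call $U$ valid if it avoids $V_\ell\setminus A$ and $V_r\setminus B$, and each of its vertices outside $V_\ell\cup V_r$ has degree at least $k$ in $E_U$.

A vertex outside $V_h$ has all its edges on one side of $h$. So if $U$ is valid, then $E_U$ satisfies both conditions and is contained in $E(\ell,A,r,B)$. Conversely, let $U$ consist of the vertices of $V_h$ touched by $E(\ell,A,r,B)$. Then $E(\ell,A,r,B)\subseteq E_U$, and $U$ is valid.

Thus $v$ has degree at least $d$ in $E(\ell,A,r,B)$ exactly when it does in $E_U$ for some valid $U$. A degree bound in $E_U$ is an OR, over the ways of splitting it between the two halves, of an AND of two earlier predicates. Each of the $O(p)$ segments therefore costs $8^{t+1}n^{O(1)}$ gates, and each of the $O(\lg n)$ levels adds constant depth. ∎

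In the other direction, $k$-core simulates programs. The gadgets follow the idea of Anderson and Mayr [1]. What we need in addition is that each register adds only one to the pathwidth.

**Lemma 2.** *Let $k\ge3$, and let $F$ be computed by a program with $R$ registers and $P$ instructions. There are a graph $H$, with at most $20P+k+2$ vertices and pathwidth at most $R+k+18$, and a vertex $u$, such that $F$ is obtained from each of $\mathrm{Core}_{H,u,k}$ and $\mathrm{NE}_{H,k}$ by fixing variables. If $k=3$, then $H$ has maximum degree at most $4$.*

*Proof.* Suppose first that $k=3$. A **diode** consists of a $4$-cycle, one vertex of which is the *base*, and a fifth vertex, the *tip*, adjacent to the other three. Each of the following gadgets uses up the tips of one or two input diodes and creates new output diodes.

- A *link* is an edge from the input tip to the output base.
- A *fork* is a vertex adjacent to the input tip and to two output bases.
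- An *and* is a vertex adjacent to two input tips and to the output base.
- An *or* consists of a triangle $p_1p_2p_3$, with $p_3$ adjacent to the output base, and a vertex $o$ adjacent to $p_1$, $p_2$ and two input tips.

We go through the program, keeping a current diode for each written register and one *supply* diode. The first supply diode is $D_0$, and $u$ is its base.

For $\rho\gets z$, $\rho\gets0$ or $\rho\gets1$, fork the supply diode and keep one output as the new supply. Apply a link to the other output to get the new diode of $\rho$. The link edge is the variable $z$, is fixed to absent, or is fixed to present, respectively. For a binary instruction, fork the diode of $\rho'$ and keep one output for $\rho'$. Combine the other with the diode of $\rho$, by an *and* or an *or*, to get the new diode of $\rho$. Finally, join $u$ to the tip of the diode $D_1$ holding the result. All edges other than links are fixed to present.

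In $H$, the tips and the vertices $o$ have degree at most $4$, and all other vertices have degree $3$. An instruction creates at most $20$ vertices. Take $D_0$ as the first bag. For each instruction, take a bag with $u$, the at most $R+1$ tips current just before it, and the vertices it creates. End with a bag containing $u$ and the current tips. This is a path decomposition of width at most $R+21$.

Fix an input. Give $D_0$ the value $1$, and propagate values through the gadgets as their names indicate, with an absent link producing $0$. The current diode of a register carries the content of that register, so $D_1$ has value $F$.

If $F=1$, take all diodes of value $1$ and the gadgets that created them. They form a subgraph of minimum degree at least $3$ containing $u$.

Conversely, suppose the $3$-core is nonempty. If it contains a vertex of degree $3$ in $H$, it contains all three edges at that vertex. If it contains a tip, it contains a vertex of the adjacent $4$-cycle. So a diode meeting the core lies entirely in it, along with the third edge at its base. Call such a diode *alive*. Some diode is alive, because removing all diodes leaves only isolated vertices and copies of $K_4$ minus an edge.

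If an output of a link, fork or *and* is alive, then so are all its inputs, and in the case of a link the edge is present. If the output of an *or* is alive, then $p_3$, $p_1$ and $o$ are in the core, so one of the inputs is alive. By induction in order of creation, every alive diode has value $1$. Tracing alive inputs backwards shows that $D_0$ is alive. Hence $D_1$ is alive, and $F=1$.

For $k>3$, add $k-3$ universal vertices, as in [3, Section 5], with all their edges fixed to present. Together with a nonempty $3$-core they form a subgraph of minimum degree at least $k$. Removing them from a nonempty $k$-core leaves a nonempty subgraph of minimum degree at least $3$. ∎

## 4 A hard function with few registers

Fix integers $w\ge4$ and $L\ge1$, and an even integer $s\ge2$. A **symbol** is a subset of $[s]$ of size $s/2$. The number of symbols is
$$m=\binom{s}{s/2}\ge\frac{2^s}{s+1}.$$
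Fix two distinct symbols $\sigma$ and $\tau$.

A **cell** is a pair $(i,p)$ with $i\in[0,L+1]$ and $p\in\mathbb Z_w$, and $i$ is its **layer**. For $i\ge1$, the **parents** of $v=(i,p)$ are $v'=(i-1,p)$ and $v''=(i-1,p+1)$.

The function $F=F_{w,L,s}$ has a variable $z(v,\alpha,\beta,\gamma)$ for each cell $v$ outside layer $0$ and all symbols $\alpha,\beta,\gamma$. Put $Z_v=\sigma$ on layer $0$, and elsewhere
$$Z_v=\bigcup\{\gamma : z(v,\alpha,\beta,\gamma)=1\text{ for some symbols }\alpha\subseteq Z_{v'},\ \beta\subseteq Z_{v''}\}.$$
We set $F=1$ if and only if $\sigma\subseteq Z_{(L+1,0)}$.

**Lemma 3.** *$F$ has a program with $(w+2)s+1$ registers and at most $3Lws\,8^s$ instructions.*

*Proof.* Store a set $Z_v$ in $s$ registers, and treat the cells in lexicographic order. While treating $(i,p)$, we need only the sets of $(i,0),\dots,(i,p)$, of $(i-1,p),\dots,(i-1,w-1)$, and of $(i-1,0)$. These are at most $w+2$ sets.

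To compute $Z_v$, first initialize its $s$ registers. Then, for each triple $(\alpha,\beta,\gamma)$, load $z(v,\alpha,\beta,\gamma)$ into the spare register. AND it with the $s$ registers expressing $\alpha\subseteq Z_{v'}$ and $\beta\subseteq Z_{v''}$, and OR it into the $s/2$ registers of $Z_v$ indexed by $\gamma$. The final test takes at most $s$ instructions. The total is at most $(L+2)w(2s+2sm^3)\le3Lws\,8^s$, since $m\le2^{s-1}$. ∎

A **labeling** assigns a symbol to each cell in layers $1,\dots,L$. Let $\Omega$ be the set of labelings. They give two families of inputs.

- For $x\in\Omega$, extend $x$ by $\sigma$ on layers $0$ and $L+1$. The input $x^+$ sets $z(v,\alpha,\beta,\gamma)=1$ exactly when $(\alpha,\beta,\gamma)=(x_{v'},x_{v''},x_v)$.
- For $y\in\Omega$, extend $y$ by $\sigma$ on layer $0$ and by $\tau$ on layer $L+1$. The input $y^-$ sets $z(v,\alpha,\beta,\gamma)=0$ exactly when $(\alpha,\beta)=(y_{v'},y_{v''})$ and $\gamma\ne y_v$.

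No symbol contains another. By induction, $Z_v=x_v$ on input $x^+$ and $Z_v=y_v$ on input $y^-$. Thus $F(x^+)=1$ and $F(y^-)=0$.

Two labelings **agree** at a cell if they give it the same symbol. In line with the extensions above, they always agree on layer $0$ and never agree on layer $L+1$. A **conflict** of two labelings is a cell where they disagree although they agree at both parents. A pair has **type** $i\in[L]$ if all its conflicts lie in layer $i$. These notions are symmetric in the two labelings. By construction,
$$\text{if } z(v,\alpha,\beta,\gamma)\text{ is }1\text{ in }x^+\text{ and }0\text{ in }y^-,\text{ then }v\text{ is a conflict of }x\text{ and }y.\tag{1}$$

We will change a labeling so as to move all conflicts to a lower layer. To avoid creating other conflicts, the set of cells left unchanged must be closed in the following sense. We identify an interval $I\subseteq[L]$ of layers with its set of cells. A set $K\subseteq I$ is **closed in $I$** if it contains every cell of $I$ whose two parents are in $K$. Let $\mathrm{cl}_I(S)$ be the smallest closed set containing $S$. Its part in a given layer depends only on the cells of $S$ in that layer and below. A layer is **full** in $K$ if all its cells belong to $K$.

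**Lemma 4.** *Let $S\subseteq I$ and $K=\mathrm{cl}_I(S)$.*

*(a) If $|S|<w$, then no layer is full in $K$.*

*(b) If no layer is full in $K$, then $K$ meets at most $|S|$ layers.*

*(c) Let $Q\subseteq I$ be a run of $w$ consecutive layers disjoint from $S$, and suppose no layer below $Q$ is full in $K$. Then no layer of $Q$ is full in $K$, and the part of $K$ above $Q$ is $\mathrm{cl}_I(S^\uparrow)$, where $S^\uparrow$ is the part of $S$ above $Q$.*

*Proof.* Let $K_i$ and $S_i$ be the parts of $K$ and $S$ in layer $i$. A nonempty proper subset of $\mathbb Z_w$ with $d$ elements contains at most $d-1$ pairs $\{p,p+1\}$. So if layer $i-1$ is not full, then
$$|K_i|\le|S_i|+\max(|K_{i-1}|-1,\,0).$$
For (a), induction gives $|K_i|\le\sum_{j\le i}|S_j|<w$. For (b), sum the inequality over the layers of $I$. This shows that the size of the top layer of $K$, plus the number of other layers that $K$ meets, is at most $|S|$. For (c), the size $|K_i|$ is at most $w-1$ just below $Q$, and it drops in each layer of $Q$ until it reaches $0$. So $K$ misses the top layer of $Q$, and the claim follows. ∎

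**Definition 5.** Let $\mathcal A\subseteq\Omega$. A labeling $x\in\mathcal A$ is **$I$-flexible in $\mathcal A$** if there is a set $K$, called a **kernel**, that is closed in $I$, meets fewer than $2w$ layers, and has the following property. For every $y\in\Omega$, some $\tilde x\in\mathcal A$ equals $x$ outside $I\setminus K$ and differs from $y$ at every cell of $I\setminus K$.

Flexibility is preserved when $\mathcal A$ is enlarged. The next lemma finds it in every set that is not too sparse. Its exponents $w$ and $2w$ will become the bases $2$ and $4$.

**Lemma 6.** *Let $I$ be an interval of layers with at most $q$ cells, and let $\mathcal A\subseteq\Omega$.*

*(a) If $|\mathcal A|>(q/m)^w|\Omega|$, then there is a nonempty $\mathcal B\subseteq\mathcal A$ whose members are all $I$-flexible in $\mathcal B$.*

*(b) Let $I_1$ and $I_2$ be an initial and a final segment of $I$, with at least $2w^2$ layers between them. If $|\mathcal A|>(q/m)^{2w}|\Omega|$, then there are $J\in\{I,I_1,I_2\}$ and a nonempty $\mathcal B\subseteq\mathcal A$ whose members are all $J$-flexible in $\mathcal B$.*

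*Proof.* A *frame* is a pair $(J,K)$, where $J\subseteq I$ is an interval and $K$ is closed in $J$ and meets fewer than $2w$ layers. Its *free* cells are those of $J\setminus K$. A *box* for the frame is the set of all labelings with prescribed symbols on the cells that are not free. The *density* of a box is the fraction of its members that lie in $\mathcal A$.

Start with the frame $(I,\varnothing)$ and a box of density at least $|\mathcal A|/|\Omega|$. In each round, let $\mathcal B$ be the intersection of $\mathcal A$ with the current box, and consider two cases.

Suppose that for each free cell $v$ and each symbol $\alpha$, fewer than $|\mathcal B|/q$ members of $\mathcal B$ have $\alpha$ at $v$. For every $y$, the union bound gives a member of $\mathcal B$ that differs from $y$ at all free cells. So all members of $\mathcal B$ are $J$-flexible in $\mathcal B$ with kernel $K$, and we stop.

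Otherwise, choose $v$ and $\alpha$ for which this fails, and call $v$ a *seed*. Prescribing $\alpha$ at $v$ multiplies the density by at least $m/q$. We then pass to a new frame whose free cells were all free before and do not include $v$. By averaging, some box for the new frame retains the increased density.

Density cannot exceed $1$. Hence at most $w-1$ seeds ever appear in (a), and at most $2w-1$ in (b). It remains to choose the frames. Let $S$ denote the set of seeds found so far.

For (a), use $(I,\mathrm{cl}_I(S))$. This is a frame by Lemma 4(a,b).

For (b), use $(I,\mathrm{cl}_I(S))$ as long as this closure has no full layer. It is then a frame by Lemma 4(b). Suppose a new seed creates a full layer for the first time, and let $K_0$ be the previous closure. As $|S|<2w$, some run $Q$ of $w$ consecutive layers between $I_1$ and $I_2$ has no seed. If each side of $Q$ had fewer than $w$ seeds, Lemma 4(a,c) would exclude a full layer. So one of the following cases applies.

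- *At least $w$ seeds lie above $Q$.* Then $I_1$ will never hold more than $w-1$ seeds. From now on use $(I_1,\mathrm{cl}_{I_1}(S\cap I_1))$. The second component contains $K_0\cap I_1$, because $I_1$ is an initial segment of $I$.
- *At least $w$ seeds lie below $Q$.* Then the set $S^\uparrow$ of seeds above $Q$ will never have more than $w-1$ elements. From now on use $(I_2,\mathrm{cl}_I(S^\uparrow)\cap I_2)$. The second component contains $K_0\cap I_2$, by Lemma 4(c) applied to $K_0$.

In both cases these pairs are frames by Lemma 4(a,b). Their sets of free cells only shrink and contain no seed, as required. ∎

## 5 Lower bounds

Let $C$ be a monotone circuit for $F$. The two **sides** of a gate $g$ are
$$X_g=\{x\in\Omega: g(x^+)=1\}\qquad\text{and}\qquad Y_g=\{y\in\Omega: g(y^-)=0\}.$$
At the output gate both sides are $\Omega$, so $X_g\times Y_g$ contains pairs of every type. At an input gate it contains pairs of at most one type, by (1). We will walk down from the output while keeping pairs of many types, and show that the walk is long.

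The first step makes all remaining labelings flexible at every gate. A **test** is a set of intervals of layers. A labeling **passes** a test in $\mathcal A$ if it is $J$-flexible in $\mathcal A$ for some interval $J$ of the test.

**Lemma 7.** *Let $\mathcal T$ be a set of tests and $\delta>0$. Suppose that for each test, every set of more than $\delta|\Omega|$ labelings has a nonempty subset $\mathcal B$ whose members all pass the test in $\mathcal B$. Then there is $\Omega^*\subseteq\Omega$ with*
$$|\Omega\setminus\Omega^*|\le2\,|C|\,|\mathcal T|\,\delta\,|\Omega|$$
*such that, for each side $\mathcal A$ of each gate, every member of $\mathcal A\cap\Omega^*$ passes every test of $\mathcal T$ in $\mathcal A\cap\Omega^*$.*

*Proof.* Start with $\Omega^*=\Omega$. While some $x\in\mathcal A\cap\Omega^*$ fails a test in $\mathcal A\cap\Omega^*$, delete $x$ from $\Omega^*$ and charge it to that side and that test.

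Suppose more than $\delta|\Omega|$ labelings are charged to one side $\mathcal A$ and one test. They include a set $\mathcal B$ as in the hypothesis. Just before the first member of $\mathcal B$ was deleted, we had $\mathcal B\subseteq\mathcal A\cap\Omega^*$. So that member passed the test, a contradiction. ∎

Write $X_g^*=X_g\cap\Omega^*$ and $Y_g^*=Y_g\cap\Omega^*$. Let $M=4w^2$, and assume that $M$ divides $L$. For $a\in[L/M]$, the $a$-th **window** is the interval of layers $W_a=[(a-1)M+1,\,aM]$.

**Definition 8.** Let $A$ be a set of one or two window indices. A gate $g$ has a **positive $A$-fan** with **center** $x\in X_g^*$ if, for each $a\in A$, there are at least $M/2$ layers $i\in W_a$ such that $x$ forms a pair of type $i$ with some member of $Y_g^*$. A **negative $A$-fan** is defined by exchanging $X_g^*$ and $Y_g^*$. We call the center *$J$-flexible* if it is $J$-flexible in $X_g^*$ (for a positive fan) or in $Y_g^*$ (for a negative fan).

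**Lemma 9.**

*(a) An input gate has no fan.*

*(b) If $|\Omega\setminus\Omega^*|<|\Omega|/(2L)$, then the output gate has a positive $A$-fan for every $A$.*

*(c) If an OR gate has a positive $A$-fan, then so does one of its children. The same holds for AND gates and negative fans.*

*Proof.* (a) A constant has an empty side. For a variable belonging to a cell $v$, (1) shows that the only possible type is the layer of $v$. A fan needs at least $M/2>1$ types.

(b) Fix a permutation of the symbols with no fixed point. Choose $x\in\Omega$ uniformly at random, and obtain $y^{(i)}$ by applying the permutation to all symbols of $x$ in layers $i,\dots,L$. Then $y^{(i)}$ is uniform, and it forms a pair of type $i$ with $x$. We need $x$ and at most $M$ of the $y^{(i)}$ to lie in $\Omega^*$. This has positive probability, since $M+1\le2L$.

(c) Let $g$ be an OR gate. The center lies in $X_h$ for some child $h$, and $Y_g\subseteq Y_h$. The case of an AND gate is dual. ∎

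When a fan has the wrong sign for its gate, we reverse it. The price is a move to lower windows.

**Lemma 10.** *Suppose $g$ has an $A$-fan with center $x$. Let $a\in A$, and let $B$ be a set of one or two window indices smaller than $a$. Suppose that for every layer $j$ in the windows of $B$, the center is $J_j$-flexible for some interval $J_j$ that starts at $j$ and contains $W_a$. Then $g$ has a $B$-fan of the opposite sign.*

*Proof.* By symmetry, assume the given fan is positive. Let $K_j$ be a kernel for $J_j$. Say that $j$ *spoils* $i$ if $K_j$ meets layer $i-1$. There are at most $2M$ layers $j$, and each spoils fewer than $2w$ layers. The fan provides at least $M/2$ types in $W_a$. So one of them, say $i$, is spoiled by fewer than $8w\le M/2$ layers $j$. Fix $y\in Y_g^*$ that forms a pair of type $i$ with $x$.

Let $j$ be a layer in the windows of $B$ that does not spoil $i$. Choose $\tilde x\in X_g^*$ that equals $x$ outside $J_j\setminus K_j$ and differs from $y$ throughout $J_j\setminus K_j$. Then:

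- wherever $\tilde x$ and $y$ agree, $x$ and $y$ agree too;
- every cell of $J_j$ where $\tilde x$ and $y$ agree lies in $K_j$.

We claim that $(\tilde x,y)$ has type $j$. Suppose it has a conflict $v$ outside layer $j$. If $v\in J_j$, then both its parents are in $J_j$, hence in $K_j$, and so $v\in K_j$ because $K_j$ is closed. In every case, then, $v\notin J_j\setminus K_j$. Thus $x$ and $y$ disagree at $v$, while they agree at its parents. So $v$ is a conflict of $(x,y)$, and it lies in layer $i$.

Since $j<i$ and $W_a\subseteq J_j$, layer $i-1$ belongs to $J_j$. The parents of $v$ are therefore in $K_j$, which means that $j$ spoils $i$. This contradiction proves the claim.

Each window of $B$ has at least $M/2$ layers that do not spoil $i$. Hence $y$ is the center of a negative $B$-fan. ∎

Using one window at a time gives a depth bound proportional to $L/w^2$.

**Proposition 11.** *Let $D\ge1$ be an integer and $L=4w^2D$. Every monotone circuit for $F_{w,L,s}$ of depth less than $D$ has size at least*
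$$\frac1{4L^2}\left(\frac{m}{8w^3}\right)^{w}.$$

*Proof.* Let $C$ be a monotone circuit for $F$ of smaller size. Take the tests $\{[j,aM]\}$ for $a\in[2,D]$ and $j\in W_{a-1}$. There are at most $L$ of them, and each interval has at most $2Mw=8w^3$ cells. By Lemma 6(a), we may apply Lemma 7 with $\delta=(8w^3/m)^w$. This gives $|\Omega\setminus\Omega^*|<|\Omega|/(2L)$.

We show by induction on $h\ge1$ that a gate with an $\{a\}$-fan, where $a\ge h$, has depth at least $h$. The case $h=1$ is Lemma 9(a). Let $h\ge2$. By Lemma 10, the gate also has an $\{a-1\}$-fan of the opposite sign. By Lemma 9(c), one of the two fans passes to a child, and that child has depth at least $h-1$.

The output gate has a $\{D\}$-fan by Lemma 9(b), so $C$ has depth at least $D$. ∎

A larger circuit can obstruct this walk, for instance by using a separate gate for each of the $m^w$ labelings of one layer. To get past such an obstacle, we keep types in two distant windows. Lemma 6(b) then guarantees that at least one of them can be used.

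**Proposition 12.** *Let $D\ge1$ be an integer and $L=24w^2D^2$. Every monotone circuit for $F_{w,L,s}$ of depth less than $D$ has size at least*
$$\frac1{4L^5}\left(\frac{m}{wL}\right)^{2w}.$$

*Proof.* Let $C$ be a monotone circuit for $F$ of smaller size. Take as tests all triples $\{I,I_1,I_2\}$ allowed in Lemma 6(b). There are at most $L^4$ of them. Lemma 7, with $\delta=(wL/m)^{2w}$, gives $|\Omega\setminus\Omega^*|<|\Omega|/(2L)$.

Call a pair of window indices $b<a$ *$h$-good* if $a-b\ge3h$ and $b\ge3h^2$. We show by induction on $h\ge1$ that a gate with a fan on an $h$-good pair has depth at least $h$. The case $h=1$ is Lemma 9(a).

Let $h\ge2$, and let $g$ have a $\{b,a\}$-fan with center $x$, where $\{b,a\}$ is $h$-good. The pairs
$$B_1=\{b-3h,\ b-1\}\qquad\text{and}\qquad B_2=\{b+2,\ a-1\}$$
are both $(h-1)$-good. We claim that $g$ has a $B_1$-fan or a $B_2$-fan of the opposite sign.

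Suppose that for every layer $j$ in the windows of $B_1$, the center is $[j,bM]$-flexible or $[j,aM]$-flexible. Both intervals contain $W_b$. So Lemma 10, applied with the index $b$, gives a $B_1$-fan.

Otherwise, there is a layer $j_1$ in those windows for which the center is neither $[j_1,bM]$-flexible nor $[j_1,aM]$-flexible. Let $j$ be any layer in the windows of $B_2$. The intervals
$$I=[j_1,aM],\qquad I_1=[j_1,bM],\qquad I_2=[j,aM]$$
form a test, because the $4w^2$ layers of $W_{b+1}$ lie between $I_1$ and $I_2$. The center passes this test, so it is $[j,aM]$-flexible. Now Lemma 10, applied with the index $a$, gives a $B_2$-fan. This proves the claim.

Thus $g$ has fans of both signs on $(h-1)$-good pairs. By Lemma 9(c), one of them passes to a child, which completes the induction.

There are $6D^2$ windows, and $\{3D^2,6D^2\}$ is $D$-good. By Lemma 9(b), $C$ has depth at least $D$. ∎

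We can now prove the main result.

**Theorem 13.** *For every $k\ge3$ and $\varepsilon\in(0,1)$ there is a constant $c$ with the following property. Let $n\ge2$ and $t$ be integers with $c\lg n\le t\le n^{1/c}$. For each statement below, there are an $n$-vertex graph $H$ of pathwidth at most $t$ and a vertex $u$ such that the statement holds for both $\mathrm{Core}_{H,u,k}$ and $\mathrm{NE}_{H,k}$.*

*(a) Every monotone circuit of depth at most $n^{1/c}$ has size at least $4^{(1-\varepsilon)t}$.*

*(b) Every monotone circuit of depth at most $n/t^c$ has size at least $2^{(1-\varepsilon)t}$.*

*If $k=3$, then $H$ has maximum degree at most $4$.*

*Proof.* We take $c$ sufficiently large in terms of $k$ and $\varepsilon$. Since $n\ge t\ge c$, this also makes $n$ and $t$ large. In each part we choose $s$ and $L$, and set
$$w=\left\lfloor\frac{t-k-19}{s}\right\rfloor-2.$$
Lemmas 2 and 3 turn $F_{w,L,s}$ into a graph $H$ of pathwidth at most $(w+2)s+k+19\le t$. It has at most
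$$N=60\,L\,t\,8^s+k+2$$
vertices. We will check that $N\le n$, and then pad $H$ with isolated vertices. Fixing variables increases neither size nor depth, so lower bounds for $F_{w,L,s}$ carry over to both functions of $H$.

In both parts, $s/t$ becomes arbitrarily small as $c$ grows, and $L\le N\le n$. Therefore
$$w\ge4,\qquad ws\ge t-k-19-3s\ge(1-\varepsilon/4)\,t,\qquad 4L^5\le n^7\le2^{\varepsilon t/4}.\tag{2}$$

(a) Let $s=2\lfloor(\lg n)/8\rfloor$, $D=\lfloor n^{1/c}\rfloor+1$ and $L=24w^2D^2$. Then $L\le96\,n^{4/c}$ and $8^s\le n^{3/4}$, so $N\le n$. Also $2^s\ge n^{1/4}/4$, which gives
$$(s+1)wL\le2tL\le192\,n^{5/c}\le2^{\varepsilon s/2}.$$
Hence $m/(wL)\ge2^{(1-\varepsilon/2)s}$. By Proposition 12 and (2), a circuit of depth at most $n^{1/c}$ has size at least
$$4^{(1-\varepsilon/2)ws}\,2^{-\varepsilon t/4}\ge4^{(1-\varepsilon)t}.$$

(b) Let $s=2\lceil(5/\varepsilon)\lg t\rceil$, $D=\lfloor n/t^c\rfloor+1$ and $L=4w^2D$. As $t^c\le n$, we have $L\le8n\,t^{2-c}$. Moreover $8^s\le64\,t^{30/\varepsilon}$, so $N\le n$. Also
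$$8w^3(s+1)\le t^4\le2^{\varepsilon s/2}.$$
Hence $m/(8w^3)\ge2^{(1-\varepsilon/2)s}$. By Proposition 11 and (2), a circuit of depth at most $n/t^c$ has size at least
$$2^{(1-\varepsilon/2)ws}\,2^{-\varepsilon t/4}\ge2^{(1-\varepsilon)t}.\qquad∎$$

Logarithmic pathwidth is therefore the exact limit for efficient monotone parallel computation of the $k$-core. Beyond it, peeling has optimal depth up to a polylogarithmic factor.

**Corollary 14.** *Fix $k\ge3$, and consider $\mathrm{Core}_{H,u,k}$ or $\mathrm{NE}_{H,k}$ for $n$-vertex graphs $H$ of pathwidth at most $t(n)$. If $t(n)=O(\lg n)$, these functions have monotone circuits of polynomial size and depth $O(\lg n)$. If $t(n)=\omega(\lg n)$, there is a sequence of such graphs for which monotone circuits of polynomial size need depth $n/\lg^{O(1)}n$.*

*Proof.* The first claim follows from Proposition 1. For the second, apply Theorem 13(b) with $\varepsilon=1/2$ and the pathwidth bound $t'=\lfloor\min(t(n),\lg^2n)\rfloor$. For large $n$, a circuit of depth at most $n/\lg^{2c}n$ has size at least $2^{t'/2}=n^{\omega(1)}$. ∎

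For programs, the base $4$ is exact.

**Corollary 15.** *Every program with $t\le n$ registers and at most $n$ instructions has an equivalent monotone circuit of size $4^tn^{O(1)}$ and depth $O(\lg n)$. For every $\varepsilon\in(0,1)$ there is a constant $c$ such that, for $n\ge2$ and $c\lg n\le t\le n^{1/c}$, some such program needs monotone size $4^{(1-\varepsilon)t}$ at depth $n^{1/c}$. Moreover, monotone SC is not contained in monotone NC.*

*Proof.* Let $\pi$ be a segment of the program and $A$ a set of registers. Let $T_\pi(A,\rho)$ be the content of register $\rho$ after running $\pi$ from the state in which exactly the registers of $A$ hold $1$. For a single instruction, this is a variable or a constant. For consecutive segments $\pi$ and $\pi'$, monotonicity gives
$$T_{\pi\pi'}(A,\rho)=\bigvee_{B}\Bigl(T_{\pi'}(B,\rho)\wedge\bigwedge_{\rho'\in B}T_\pi(A,\rho')\Bigr),$$
where $B$ ranges over all sets of registers. Halving the program recursively proves the upper bound.

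The proof of Theorem 13 establishes its lower bounds for $F_{w,L,s}$ itself, and the program for that function has at most $t$ registers and $n$ instructions. Part (a) thus gives the second claim.

For the last claim, use part (b) with $t=\lfloor\lg^2n\rfloor$. The resulting functions have between $n/\lg^{O(1)}n$ and $n$ variables, and they lie in monotone SC. Their monotone circuits of polylogarithmic depth have size $n^{\Omega(\lg n)}$. ∎

## 6 Conclusion

For monotone circuits and every fixed $k\ge3$, the logarithmic pathwidth range of Couto and Fernandes cannot be extended, and their factor $2^{2t}$ cannot be replaced by $2^{(2-\varepsilon)t}$. As the pathwidth bound passes from $O(\lg n)$ to $\omega(\lg n)$, the depth attainable in polynomial size jumps from logarithmic to nearly linear.

Two quantitative gaps remain. The best base for monotone $k$-core circuits of polylogarithmic depth lies between $4$ and $8$. By Corollary 15, simulating programs through Lemma 2 cannot give a lower bound with base above $4$. Graphs in which deletions travel both ways along the decomposition are natural candidates for doing better. Also, we prove the base $4$ only up to depth $n^{1/c}$, and we do not know the full trade-off between the two parts of Theorem 13.

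Finally, it is open whether negations help. An NC algorithm for $k$-core on any pathwidth bound in $\omega(\lg n)$ would have to use them in an essential way.
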